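# Internal Discrepancy and the Price of Missing Labels: Minimax Bounds for Linear Probing

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for contrastive learning usually bound the downstream loss by a contrastive loss, which can be large even for the best supervised representation. We compare directly with the best linear-probe loss in the function class and determine the minimax price of having no labels. With $C$ classes, inverse temperature $\beta$, $m$ positives per anchor and internal discrepancy at most $\delta$, this price is
$$\min\Big\{\log C,\ \sqrt\beta\,\delta+\frac{\beta}{m}\sqrt{\min\{m,\log C\}}\Big\}$$
up to a factor $\beta^{o(1)}$, provided that $\log C\ge\beta^{2/3}$, $\min\{m,\log C\}\le\beta^2$ and $m$ is polynomial in $\beta$. The upper bounds need neither conditional independence nor realizability. Instance discrimination attains the rate when $m\le\log C$, and a Fourier estimator of the class means attains it for larger $m$. The lower bound holds for every learner and every sample size. In particular, when $\beta\asymp\log C$ and the discrepancy vanishes, $(\log C)^{3/2+o(1)}$ positives are necessary and sufficient to match supervised learning to any fixed precision.

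## 1 Introduction

Contrastive learning trains a representation on unlabeled data by comparing related views with unrelated samples (van den Oord et al., 2018; Chen et al., 2020). The representation is then judged by a linear probe, and the usual benchmark is the same architecture trained with labels. Saunshi et al. (2019) called a guarantee against this benchmark the ideal result. They showed that the standard algorithm does not satisfy it, and proposed blocks of several positives as an improvement.

Much of the later theory uses other benchmarks. Bao et al. (2022) compare InfoNCE with the loss of the mean classifier, within an interval whose width tends to $4\log\cosh R^2$ for features of norm at most $R$. Y. Wang et al. (2022) make a similar comparison up to the intra-class variance. HaoChen et al. (2021) obtain linear-probe guarantees from the spectrum of an augmentation graph, and Luthra et al. (2025) relate a self-supervised contrastive loss to a supervised contrastive loss.

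Our starting point is the work of J. Wang et al. (2026). They define the *internal discrepancy* $\mathrm{Disc}(f)$, the average distance from the mean representation of an anchor's positives to its class mean, and show that many earlier assumptions control it. For the InfoNCE minimizer $\hat f$ with $k$ negatives, they bound the balanced softmax loss of the mean classifier by $L_{\rm con}(f)-\log k+R\,\mathrm{Disc}(\hat f)$ for every $f$ in the class, up to vanishing terms. The comparator is still measured by its contrastive loss $L_{\rm con}$. **Three questions remain:**

1. *Can a learner without labels compete with the best linear-probe loss in its function class when the internal discrepancy is small?*
2. *Must every such learner pay for the internal discrepancy?*
3. *How many positives per anchor does it take to replace the labels?*

We answer these questions by treating internal discrepancy as a transport cost. The linear-probe loss depends on the labels only through the distribution of class means, and it is Lipschitz in that distribution. Internal discrepancy bounds the cost of moving this distribution to one that can be observed without labels. This gives the upper bounds. The main work is the lower bound, where we make a linear probe solve a hypergraph covering problem that low-degree polynomials cannot detect.

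Our contributions are the following:

- We prove that instance discrimination competes with the best linear probe in an arbitrary function class, up to discrepancy terms and $R^2/\sqrt m$ (Theorem 4). No learner can avoid the discrepancy of its own output (Proposition 5).
- We give an estimator that replaces $R^2/\sqrt m$ by $R^2\sqrt{\log C}/m$, up to logarithmic factors in $m$, in every dimension (Theorem 6).
- We prove a matching lower bound for all learners and sample sizes (Theorem 7). This determines the minimax price (Theorem 8) and the number of positives needed (Corollary 9).

## 2 Preliminaries

**Notation.** Let $\mathcal B$ be the Euclidean ball of radius $R$ in $\mathbb R^d$, and let $\mathcal F$ be a class of representations $f:\mathcal X\to\mathcal B$. We write $\beta=R^2$, which is the inverse temperature for normalized features. A sample $x\sim\mathcal D$ has a deterministic label $y$ among at most $C$ classes, where $C\ge2$. The class prior $\rho$ is arbitrary. The class means are $\mu_c=\mathbb E[f(x)\mid y=c]$, and $\mathcal D_f$ is the law of $f(x)$. We use $W_1$ for the Wasserstein distance and $K$ for universal constants.

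**Linear Probing.** As in J. Wang et al. (2026), we use the balanced softmax loss (Ren et al., 2020) with the term $-\log\rho_y$ removed. We optimize the probe over $\mathcal B$, which contains the rows of the mean classifier:
$$L_{\rm sup}(f)=\min_{w_c\in\mathcal B}\ \mathbb E\log\sum_c\rho_c\,e^{(w_c-w_y)^\top f(x)}.$$
For a uniform prior this is ordinary cross entropy minus a constant. In all cases $-\log C\le L_{\rm sup}(f)\le0$.

**Positive Samples.** A *block* consists of an anchor $x\sim\mathcal D$ and $m\ge1$ positives $x_1^+,\dots,x_m^+$, drawn independently from an arbitrary kernel $\mathcal D_{\rm pos}(\cdot\mid x)$. The usual positive pair is the case $m=1$. Write $\bar f=\frac1m\sum_jf(x_j^+)$ and $f^+(x)=\mathbb E[f(x^+)\mid x]$. The internal discrepancy and its class-level version are
$$\mathrm{Disc}(f)=\mathbb E\|f^+(x)-\mu_y\|,\qquad \mathrm{Drift}(f)=\mathbb E\big\|\mathbb E[f(x^+)\mid y]-\mu_y\big\|\le\mathrm{Disc}(f).$$
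The drift vanishes if augmentation preserves each class-conditional distribution. Both vanish under *conditional independence*, that is, if positives are fresh samples from the anchor's class.

**Learning without Labels.** A learner sees $N$ independent blocks and returns some $\hat f\in\mathcal F$. It may use any loss, regularizer, number of negatives or amount of computation.

**Definition 1 (Price of Missing Labels).** For $\delta\in[0,R]$, let
$$\mathrm{Price}(m,C,\delta)=\sup_{\mathcal X,\,d,\,\mathcal F\text{ finite}}\ \inf_{N,\ \text{learner}}\ \sup_{\text{data}}\Big\{\mathbb E L_{\rm sup}(\hat f)-\min_{f\in\mathcal F}L_{\rm sup}(f)\Big\}.$$
The inner supremum is over distributions, labelings and positive kernels with at most $C$ classes and $\max_{f\in\mathcal F}\mathrm{Disc}(f)\le\delta$.

Since $N$ is unrestricted, the same quantity for a learner with labels is zero.

## 3 Competing with Supervised Learning

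We first express the linear-probe loss as a function of the class means. We then derive a generalization bound for instance discrimination, and finally improve on averaging the positives. All proofs are in Appendix A.

### 3.1 Internal Discrepancy as a Transport Cost

For probability measures $\nu,P$ on $\mathcal B$, define
$$V(\nu,P)=\inf\Big\{-\mathbb E\,w^\top Z+\int\log\mathbb E\,e^{w^\top v}\,P(dv)\Big\},$$
where the infimum is over random pairs $(Z,w)\in\mathcal B^2$ with $Z\sim\nu$. Let $\nu_f$ be the law of $\mu_y$.

**Lemma 2.** *(i) If $\nu$ puts weights $\rho_c$ on finitely many points $\mu_c$, not necessarily distinct, then*
$$V(\nu,P)=\min_{w_c\in\mathcal B}\Big\{-\sum_c\rho_cw_c^\top\mu_c+\int\log\sum_c\rho_ce^{w_c^\top v}\,P(dv)\Big\}.$$
*In particular, $L_{\rm sup}(f)=V(\nu_f,\mathcal D_f)$.*

*(ii) For all $\nu,\nu',P$, we have $|V(\nu,P)-V(\nu',P)|\le R\,W_1(\nu,\nu')$.*

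The sufficiency of class means for a softmax loss is known from learning with label proportions (Quadrianto et al., 2009). Lemma 2 uses it to compare problems with different sets of classes. We may therefore give each anchor its own class and define
$$L_{\rm inst}(f)=V(\text{law of }\bar f,\ \mathcal D_f),$$
which involves no labels.

**Theorem 3.** *For every distribution, labeling, positive kernel and representation,*
$$-R\,\mathrm{Drift}(f)\ \le\ L_{\rm sup}(f)-L_{\rm inst}(f)\ \le\ R\,\mathrm{Disc}(f)+\frac{\beta}{\sqrt m}.$$

**Remark.** InfoNCE satisfies no such two-sided bound. Under conditional independence, let $f(x)=\pm R$ be a fair sign independent of the class. Then $\mathrm{Disc}(f)=L_{\rm sup}(f)=0$, as for a constant representation. However, $L_{\rm con}(f)-\log k$ tends to $\log\cosh\beta$, whereas it tends to zero for a constant representation.

### 3.2 A Competitive Generalization Bound

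By Lemma 2(i), the empirical version of $L_{\rm inst}$ on $N$ blocks is
$$\widehat L_{\rm inst}(f)=\min_{w_1,\dots,w_N\in\mathcal B}\ \frac1N\sum_{i=1}^N\Big[-w_i^\top\bar f_i+\log\frac1N\sum_{j=1}^Ne^{w_j^\top f(x_i)}\Big].$$
This is parametric instance discrimination (Dosovitskiy et al., 2014), with the normalizer evaluated at the anchors. Let $\mathcal R_N(\mathcal F)$ be the larger of $\mathbb E\sup_f\sum_i\sigma_i^\top f(x_i)$ and $\mathbb E\sup_f\sum_i\sigma_i^\top f(x_{i1}^+)$, where the $\sigma_i$ are independent and uniform on $\{\pm1\}^d$.

**Theorem 4 (Generalization Bound).** *Let $\hat f$ minimize $\widehat L_{\rm inst}$ over $\mathcal F$. With probability at least $1-\zeta$,*
$$L_{\rm sup}(\hat f)\le\inf_{f\in\mathcal F}\big\{L_{\rm sup}(f)+R\,\mathrm{Drift}(f)\big\}+R\,\mathrm{Disc}(\hat f)+\frac\beta{\sqrt m}+\mathrm{Gen}_N,$$
*where $\mathrm{Gen}_N=O\big(R\,\mathcal R_N(\mathcal F)/N+\beta\sqrt{(C^2d+\log(1/\zeta))/N}\big)$. Consequently, $\mathrm{Price}(m,C,\delta)\le2R\delta+\beta/\sqrt m$.*

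The term $R\,\mathrm{Disc}(\hat f)$ is the same as in J. Wang et al. (2026), but the comparator is now measured by its linear-probe loss. They also propose a label-free regularizer to reduce this term. The next proposition shows that no such method removes it in the worst case.

**Proposition 5.** *For every $m$, we have $\mathrm{Price}(m,C,\delta)\ge\frac16\min\{R\delta,\log C\}$. This remains true if the best representation in $\mathcal F$ is known to have zero internal discrepancy.*

### 3.3 Beyond Averaging the Positives

The term $\beta/\sqrt m$ in Theorem 3 is sharp even for two classes. Under conditional independence, let $f(x)$ be uniform on $\{Re_1,\dots,Re_d\}$ in each class. Then $L_{\rm sup}(f)=0$, while the choice $w=R\bar f/\|\bar f\|$ gives $L_{\rm inst}(f)\le-\beta/\sqrt m+me^\beta/d$. A different use of the positives does better.

**Theorem 6.** *Let $m\ge2$. There is a statistic $\widehat L(f)$, computed from $m,C,R$ and the representations of $N$ blocks, such that for all data with at most $C$ classes and every $f$,*
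$$|\widehat L(f)-L_{\rm sup}(f)|\le8R\,\mathrm{Disc}(f)+K\beta\frac{\sqrt{\log(Cm)\log m}}m+e_N(f).$$
*Here $\mathbb E\,e_N(f)\to0$ as $N\to\infty$, uniformly over the data and $f$ for fixed $m,C,d,R$. Consequently,*
$$\mathrm{Price}(m,C,\delta)\le16R\delta+2K\beta\frac{\sqrt{\log(Cm)\log m}}{m}.$$

**Remark.** The proof estimates $\nu_f$ in $W_1$. Identifying a mixture of $C$ distributions exactly needs $2C-1$ samples per group in general (Rabani et al., 2014; Vandermeulen and Scott, 2019). For a scalar parameter, the error $O(1/m)$ is due to Tian et al. (2017). In arbitrary dimension, we lose only a factor $\sqrt{\log(Cm)\log m}$ relative to that error.

The estimator is classical, but it borrows the Fourier sampling of Jordan (2005) and the truncation used by Cornelissen et al. (2022) for quantum mean estimation. As in the polynomial method (Beals et al., 2001), the output density is a low-degree polynomial, so it has an unbiased estimate from one block.

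## 4 On the Number of Positives Needed to Replace Labels

We now show that the dependence on $m$ in Section 3 is nearly optimal.

### 4.1 A Lower Bound for Every Learner

**Theorem 7.** *For every $\eta\in(0,1)$ there is $\beta_0$ such that, for $\beta\ge\beta_0$, $m\le\beta^{1/\eta}$ and $\log C\ge\beta^{2/3}$,*
$$\mathrm{Price}(m,C,0)\ge\beta^{-\eta}\min\Big\{\log C,\ \frac\beta m\sqrt{\min\{m,\log C,\beta^2\}}\Big\}.$$
*The bound holds with $|\mathcal F|=2$ and conditionally independent positives.*

**Proof Idea.** A class is described by an integer vector $X$ on the vertices of a hypergraph. The law of a block is a polynomial of degree $m+1$ in $X$, so two class priors with the same moments up to that degree are indistinguishable. We add one feature for each edge. The softmax normalizer then penalizes a probe that gives full weight to every vertex of an edge. The probe loses little if the edges on which $X$ is positive have a small vertex cover, and it loses much more if they contain a large packing.

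It remains to make these two cases agree on nearly as many moments as there are vertices. We adapt the recursion that Bun and Thaler (2017) introduced for the approximate degree of $\mathrm{AC}^0$. Their theorem concerns whether a formula has some satisfied term. That is not enough here, because one edge barely changes a linear probe. We show that a version of their recursion preserves a nearly linear gap between packing and covering.

### 4.2 The Minimax Price

Combining the bounds gives our main result.

**Theorem 8.** *For every $\eta\in(0,1)$ there is $\beta_0$ with the following property. Let $\beta\ge\beta_0$, $\delta\in[0,R]$, $m\le\beta^{1/\eta}$, $\log C\ge\beta^{2/3}$ and $\min\{m,\log C\}\le\beta^2$. Then*
$$\beta^{-\eta}\ \le\ \frac{\mathrm{Price}(m,C,\delta)}{\min\Big\{\log C,\ R\delta+\frac\beta m\sqrt{\min\{m,\log C\}}\Big\}}\ \le\ \beta^{\eta}.$$

**Corollary 9.** *Fix $\epsilon>0$. As $\beta\to\infty$, uniformly over $\log C\ge\beta^{2/3}$, the least $m$ with $\mathrm{Price}(m,C,0)\le\epsilon$ is*
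$$\beta^{1+o(1)}\min\{\sqrt{\log C},\ \beta\}.$$

**Remark.** A softmax over $C$ balanced classes needs logits of order $\log C$ to be confident, so $\beta\asymp\log C$ is a natural scaling. There, Corollary 9 gives $(\log C)^{3/2+o(1)}$ positives. With ordinary pairs, the price is $(\log C)^{1-o(1)}$, while the whole range of the loss is $\log C$. Thus the failure to compete with supervision, which Saunshi et al. (2019) found for one algorithm, affects every learner that selects from $\mathcal F$ using pairs.

## 5 Conclusion

The cost of selecting a representation without labels has two parts. One is the internal discrepancy, which every learner pays in the worst case. The other comes from having finitely many positives. It decays as $m^{-1/2}$ until $m$ reaches $\log C$, and as $m^{-1}$ afterwards.

The bounds match only up to $\beta^{o(1)}$, and we do not determine the price when $\log C<\beta^{2/3}$ or when both $m$ and $\log C$ exceed $\beta^2$. The lower bound concerns the loss of a norm-bounded probe and learners that return a member of $\mathcal F$. The estimator in Theorem 6 is information-theoretic, and we make no claim about its running time or sample size.

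## Appendix A. Proofs of Theorems, Lemmas and Propositions

### A.1 Instance Discrimination

#### A.1.1 Proof of Lemma 2

(i) Any weights $w_c$ define an admissible pair $(\mu_c,w_c)$ with $c\sim\rho$. Conversely, replacing $w$ by $\mathbb E[w\mid Z]$ leaves $\mathbb E\,w^\top Z$ unchanged. By Jensen's inequality it does not increase $\mathbb E e^{w^\top v}$. The formula for $L_{\rm sup}$ follows from $\mathbb E\,w_y^\top f(x)=\sum_c\rho_cw_c^\top\mu_c$.

(ii) Glue an admissible pair $(Z,w)$ to an optimal coupling $(Z,Z')$ of $\nu$ and $\nu'$. Passing to $(Z',w)$ keeps the second term fixed and changes the first by at most $R\,\mathbb E\|Z-Z'\|$. ∎

#### A.1.2 Proof of Theorem 3

Given $x$, the positives are independent, so $\mathbb E\|\bar f-f^+(x)\|^2\le R^2/m$. Hence
$$\mathbb E\|\bar f-\mu_y\|\le\mathrm{Disc}(f)+R/\sqrt m.\tag{1}$$
Lemma 2(ii) gives the upper bound. For the lower bound, take an optimal probe $(w_c)$ and use the pair $(\bar f,w_y)$ in the definition of $L_{\rm inst}$. This gives
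$$L_{\rm inst}(f)\le L_{\rm sup}(f)+\mathbb E\,w_y^\top(\mu_y-\bar f)\le L_{\rm sup}(f)+R\,\mathrm{Drift}(f).\qquad∎$$

#### A.1.3 Proof of Theorem 4

Fix $f_0$ within $\beta/\sqrt N$ of the infimum. Let $\hat\rho$ and $\widehat{\mathcal D}_f$ be the empirical laws of $y$ and $f(x)$, and put $g_{f,W}(x)=\log\sum_c\rho_ce^{w_c^\top f(x)}$. Define
$$A_1=\sup_f\Big[\frac1N\sum_i\|\bar f_i-\mu_{y_i}\|-\mathbb E\|\bar f-\mu_y\|\Big],\qquad A_2=\sup_{f,W}\Big|\frac1N\sum_ig_{f,W}(x_i)-\mathbb Eg_{f,W}\Big|,$$
$$A_3=\|\hat\rho-\rho\|_1,\qquad A_4=\sum_c\Big\|\frac1N\sum_{i:y_i=c}(\bar f_i-\mu_c)\Big\|-\mathrm{Drift}(f_0),$$
where $A_4$ is evaluated at $f_0$. Replacing $\rho$ by $\hat\rho$ moves $\nu_f$ by at most $RA_3$ in $W_1$. By Lemma 2 and (1),
$$L_{\rm sup}(\hat f)\le\widehat L_{\rm inst}(\hat f)+R\big(\mathrm{Disc}(\hat f)+R/\sqrt m+A_1+RA_3\big)+A_2.$$
For $f_0$, restrict the weights $w_i$ to depend only on $y_i$. This gives $\widehat L_{\rm inst}(f_0)\le V(\tilde\nu,\widehat{\mathcal D}_{f_0})$, where $\tilde\nu$ puts mass $\hat\rho_c$ at the average of the $\bar f_i$ in class $c$. Therefore
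$$\widehat L_{\rm inst}(\hat f)\le\widehat L_{\rm inst}(f_0)\le L_{\rm sup}(f_0)+R\big(\mathrm{Drift}(f_0)+A_4+RA_3\big)+A_2.$$

It remains to bound $A=RA_1+2A_2+2\beta A_3+RA_4$. Second moments give $\mathbb EA_3\le\sqrt{C/N}$ and $\mathbb EA_4\le2R\sqrt{C/N}$.

For the other terms we use symmetrization and Corollary 4 of Maurer (2016). It states that composing a vector-valued class with $L$-Lipschitz real functions multiplies its coordinatewise Rademacher complexity by at most $\sqrt2L$. Applying it to the norm of $\bar f_i-\mu_{y_i}$ gives
$$\mathbb EA_1=O\big((\mathcal R_N(\mathcal F)+R\sqrt{dCN})/N\big).$$
Applying it to the $\sqrt2R$-Lipschitz map $(f(x_i),W)\mapsto g_{f,W}(x_i)$, and noting that $g_{f,0}=0$, gives
$$\mathbb EA_2=O\big(R(\mathcal R_N(\mathcal F)+RC\sqrt{dN})/N\big).$$
Changing one block changes $A$ by $O(\beta/N)$, so McDiarmid's inequality proves the bound. For finite $\mathcal F$ we have $\mathcal R_N(\mathcal F)\le R\sqrt{2N\log|\mathcal F|}$, and letting $N\to\infty$ bounds the price. ∎

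#### A.1.4 Proof of Proposition 5

Assume $\delta>0$ and put $Q=\lfloor C/2\rfloor$. Let $x=(z,s_1,s_2)$ be uniform on $[Q]\times\{\pm1\}^2$, let $x^+=x$, and let $f_j(x)=\delta s_je_z$ for $j=1,2$. The label is $(z,s_\theta)$ for an unknown $\theta\in\{1,2\}$. The blocks carry no information about $\theta$.

We have $\mathrm{Disc}(f_\theta)=0$ and $\mathrm{Disc}(f_{3-\theta})=\delta$. The class means of $f_{3-\theta}$ vanish, so $L_{\rm sup}(f_{3-\theta})=0$ by Jensen's inequality. For $t=\min\{R\delta,\log C\}$, the probe $w_{(z,s)}=(t/\delta)se_z$ gives
$$L_{\rm sup}(f_\theta)\le-t+\log\Big(1+\frac{\cosh t-1}Q\Big).$$
The last term is convex in $t$, vanishes at zero, and is at most $\log2$ at $\log(2Q+1)\ge t$. It is therefore at most $t\log2/\log3\le2t/3$. For one value of $\theta$, the learner returns $f_{3-\theta}$ with probability at least $1/2$. ∎

### A.2 Proof of Theorem 6

Set
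$$n=\lceil24\log(Cm)\rceil,\qquad r=\lfloor m/2\rfloor,\qquad T=\frac{r+1}{e^2},\qquad s=\frac T{10R\sqrt{\log m}}.$$

**Step 1: Random projection.** Let $G\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,1/n)$ entries, as in the lemma of Johnson and Lindenstrauss (1984). For a signed measure $\sigma$, let $\|\sigma\|_*$ be the supremum of $\int h\,d\sigma$ over $1$-Lipschitz $h$ with $|h|\le R$. On differences of probability measures, this is the transport distance with cost $\min\{\|\cdot\|,2R\}$.

A fixed nonzero vector satisfies $\|Gv\|\ge\|v\|/2$ except with probability $e^{-n/4}$, and $C^2e^{-n/4}\le1/2$. Thus any two probability measures on $\mathcal B$ with at most $C$ atoms satisfy
$$W_1(\nu,\nu')\le4\,\mathbb E_G\|G\nu-G\nu'\|_*.\tag{2}$$

**Step 2: A polynomial density near $Gf^+(x)$.** Let $\varphi$ be the square root of the $\mathcal N(0,s^2I_n)$ density. Let $[t]_T$ denote $t$ clipped to $[-T,T]$, and let $p(t)=\sum_{j=0}^r(it)^j/j!$. On $[-T,T]$,
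$$|p(t)-e^{it}|\le T^{r+1}/(r+1)!\le e^{-(r+1)}\le1/m.$$
For $u\in\mathbb R^n$, define
$$\Psi_x(u)=\varphi(u)\,p\Big(\mathbb E\big[[u^\top Gf(x^+)]_T\,\big|\,x\big]\Big),\qquad\Psi_x^0(u)=\varphi(u)\,e^{iu^\top Gf^+(x)}.$$
With $\mathsf F$ the unitary Fourier transform, $|\mathsf F\Psi_x^0|^2$ is the density of $\mathcal N(Gf^+(x),I_n/(4s^2))$.

For $u\sim\varphi^2$ and fixed $v\in\mathcal B$, the variable $u^\top Gv$ is distributed as $s\|v\|\xi$. Here $\xi=g\chi_n/\sqrt n$, with $g$ standard normal and $\chi_n$ an independent chi variable. We have $\mathbb E\xi^4\le4$ and
$$\mathbb P(|\xi|>10\sqrt{\log m})\le\mathbb P(|g|>5\sqrt{\log m})+\mathbb P(\chi_n>2\sqrt n)\le3m^{-12}.$$
Since $sR\le m$, Cauchy–Schwarz gives $\mathbb E(|u^\top Gv|-T)_+^2\le4m^{-4}$. By Jensen's inequality,
$$\mathbb E_G\|\Psi_x-\Psi_x^0\|_2\le1/m+2/m^2\le2/m.$$
Also $\|\Psi_x\|_2\le2$ and $\|\Psi_x^0\|_2=1$. By Plancherel's theorem, the $L^1$ distance between $|\mathsf F\Psi_x|^2$ and $|\mathsf F\Psi_x^0|^2$ is at most $3\|\Psi_x-\Psi_x^0\|_2$. Let $H_G=\mathbb E_x|\mathsf F\Psi_x|^2$. Since $\mathbb E\|Gv\|\le\|v\|$, we obtain
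$$\mathbb E_G\|G\nu_f-H_G\|_*\le\mathrm{Disc}(f)+\frac{\sqrt n}{2s}+\frac{6R}m.\tag{3}$$

**Step 3: Estimation.** From one block, form
$$\Psi^{(1)}(u)=\varphi(u)\sum_{j=0}^r\frac{i^j}{j!}\prod_{l=1}^j[u^\top Gf(x_l^+)]_T.$$
Form $\Psi^{(2)}$ in the same way from the next $r$ positives. Given $x$, these are independent with mean $\Psi_x$. Hence $\mathrm{Re}\big(\mathsf F\Psi^{(1)}\,\overline{\mathsf F\Psi^{(2)}}\big)$ is unbiased for $H_G$, and its $L^1$ norm is at most $e^{2T}$. Let $\widehat H_G$ be its average over the $N$ blocks.

For fixed $G$, the one-block estimate is a continuous map from $\mathcal B^m$ to $L^1$, so its range is compact. Rounding to a finite net shows that $\mathbb E\|\widehat H_G-H_G\|_1\to0$ uniformly over block laws. By dominated convergence, this also holds after averaging over $G$.

Let $\hat\nu$ minimize $\mathbb E_G\|G\nu-\widehat H_G\|_*$ over the compact set of probability measures on $\mathcal B$ with at most $C$ atoms. By (2), minimality and (3),
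$$W_1(\hat\nu,\nu_f)\le8\Big(\mathrm{Disc}(f)+\frac{\sqrt n}{2s}+\frac{6R}m+R\,\mathbb E_G\|\widehat H_G-H_G\|_1\Big).$$
Put $\widehat L(f)=V(\hat\nu,\widehat{\mathcal D}_f)$. Lemma 2(ii) and the bound on $A_2$ for the class $\{f\}$ prove the first claim. Minimizing $\widehat L$ over a finite class proves the second. ∎

### A.3 Proof of Theorem 7

#### A.3.1 Indistinguishable Models

A *view model* consists of a finite class set, a prior $\rho$, and distributions $p_c$ on a finite set $\mathcal V\subset\mathcal B$. Its *loss* is $V(\nu,\sum_c\rho_cp_c)$, where $\nu$ is the law of the mean of $p_c$. Its *block law* is $\sum_c\rho_cp_c^{\otimes(m+1)}$.

**Lemma 10.** *Suppose two view models have at most $\sqrt C$ classes each, the same block law, and losses $L_0<L_1$. Then $\mathrm{Price}(m,C,0)\ge(L_1-L_0)/2$.*

*Proof.* Let $\mathcal X=\mathcal V\times\mathcal V\times\mathbb N$, and let $f_1,f_2$ be the first two coordinates. In problem $\theta\in\{1,2\}$, a class is an independent pair $(c_1,c_2)$, with $c_\theta$ from model 0 and $c_{3-\theta}$ from model 1. Given the class, the first two coordinates are independent with laws $p_{c_1}$ and $p_{c_2}$.

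The third coordinate is a tag that makes labels deterministic. With $C'\le C$ classes, partition $[C'T]$ uniformly at random into one set of size $T$ per class. Each sample has an independent uniform tag from the set of its class. Positives are fresh samples from the anchor's class, so all discrepancies vanish. By Lemma 2, $L_{\rm sup}(f_\theta)=L_0$ and $L_{\rm sup}(f_{3-\theta})=L_1$.

Without tags, the two problems have the same block law. Given all classes and vectors, the tags are distinct except with probability $N^2(m+1)^2/T$. Given also that they are distinct, they form a uniform sequence of distinct elements, once we average over the partition. For any $N$, the two averaged data laws therefore become arbitrarily close in total variation as $T\to\infty$. So for some $\theta$ and some partition, the learner errs with probability at least $1/2-o(1)$. ∎

#### A.3.2 Hiding One Bit

**Lemma 11.** *For every integer $D\ge1$ and $\varepsilon\in(0,1)$, there are distributions $\pi_0,\pi_1$ on the integers in $[-KD/\varepsilon,KD/\varepsilon]$ with equal moments up to degree $2D$, second moments at most $K/\varepsilon$, and $\pi_t(\{t\})\ge1-\varepsilon$ for $t=0,1$.*

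*Proof.* Choose an odd $r\in\{D,D+1\}$ and put $J=4r$. Let $c=\lceil K_0/\varepsilon\rceil$ for a large constant $K_0$, and let $\xi=1/c$. With $T_r$ the Chebyshev polynomial, $W(s)=(4T_r(s/J)/s)^4$ is a polynomial of degree less than $J$. Since $|T_r(y)|=|\sin(r\arcsin y)|$ on $[-1,1]$, we have $W(\xi)\ge(2/\pi)^4$ and $W(j)\le256/j^4$ for $0<|j|\le J$.

Let $p$ have degree at most $J$. Interpolate $p(cs)W(s)$ at the integers $|j|\le J$, with Lagrange basis $\mathcal L_j$, and evaluate at $\xi$. This gives
$$p(1)=\sum_{|j|\le J}\lambda_j\,p(cj),\qquad\lambda_j=\mathcal L_j(\xi)\frac{W(j)}{W(\xi)}.$$
For $j\ne0$,
$$|\mathcal L_j(\xi)|=\frac{\xi\prod_{l=1}^J(l^2-\xi^2)}{|j-\xi|\,(J+j)!\,(J-j)!}\le\frac{2\xi}{|j|},$$
so $|\lambda_j|=O(c^{-1}|j|^{-5})$. Taking $p=1$ shows that $\sum_j\lambda_j=1$, so $\lambda_0>0$.

The signed measure with mass $1$ at $1$ and mass $-\lambda_j$ at $cj$ annihilates all polynomials of degree at most $J$. Its positive and negative parts have equal mass, at least one. Normalize them to obtain $\pi_1$ and $\pi_0$. The mass of $\pi_t$ away from $t$ is $O(1/c)\le\varepsilon$. Its second moment is at most $1+\sum_jc^2j^2|\lambda_j|=O(c)$. ∎

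#### A.3.3 Hiding a Gap between Packing and Covering

Consider a hypergraph $(U,\mathcal E)$ whose edges all have $\omega$ vertices. We call $\omega$ its *width*. For $X\in\mathbb Z^U$, define:

- $\mathrm{pack}(X)$, the largest size of a multiset of edges that uses each vertex $u$ at most $\max\{X_u,0\}$ times;
- $\mathrm{cov}(X)$, the least value of $\sum_{u\in S}|X_u|$ over sets $S$ that meet every edge on which $X$ is everywhere positive.

Both are at most $\|X\|_1$. A pair of finitely supported laws $(\mathbb P_0,\mathbb P_1)$ on $\mathbb Z^U$ has

- *order* $M$ if the laws agree on all polynomials of degree less than $M$;
- *gap* $g$ if $\mathbb E_1\mathrm{pack}(X)-\mathbb E_0\mathrm{cov}(X)\ge g$;
- *size* $n$ if $|U|\le n$ and both laws are supported on nonnegative vectors with $\|X\|_1\le n$.

The next two lemmas follow the scheme of Bun and Thaler (2017). That scheme uses the symmetrization of Ambainis (2005) and a truncation argument of Razborov and Sherstov (2010). We give full proofs because the gap must be tracked.

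**Lemma 12.** *Take a pair of size $n$, order $M$, width $\omega$ and gap $g>0$. Put $\ell=\lceil\log_2(n+1)\rceil$ and $\varepsilon=g/(16n\ell)$. Let $\pi_0,\pi_1$ be finitely supported on $\mathbb Z$, with equal moments of degree less than $D$ and $\pi_t(\{t\})\ge1-\varepsilon$. Then there is a pair on $n(2\ell+1)$ vertices with order $MD$, width $\omega(\ell+1)$ and gap $3g/4$.*

*Under either new law, given an auxiliary variable $Y$, the coordinates are independent. Exactly $n$ are fixed at one, $n\ell$ have law $\pi_0$, and $n\ell$ have law $\pi_1$.*

*Proof.* Assign distinct $\ell$-bit words to the elements of $U$ and to a blank symbol. Given $X$, list $X_u$ copies of each $u$ and $n-\|X\|_1$ blanks in a uniformly random order $Y_1,\dots,Y_n$.

For each position $i\in[n]$, create a vertex $(i,*)$ and vertices $(i,l,t)$ for $l\in[\ell]$ and $t\in\{0,1\}$. Set $X'_{i,*}=1$. Draw $X'_{i,l,t}$ from $\pi_1$ if the $l$-th bit of $Y_i$ is $t$, and from $\pi_0$ otherwise, independently. Let
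$$B(i,u)=\{(i,*)\}\cup\{(i,l,u_l):l\in[\ell]\},$$
where $u_l$ is the $l$-th bit of $u$. The new edges are the sets $\bigcup_{u\in e}B(i_u,u)$, for $e\in\mathcal E$ and distinct positions $i_u$.

*Order.* The probability that $j$ given positions hold given symbols is a product of falling factorials of the symbol counts, divided by $n(n-1)\cdots(n-j+1)$. This is a polynomial of degree at most $j$ in $X$. So the two laws of $Y$ agree on any set of fewer than $M$ positions.

A monomial in $X'$ of degree less than $MD$ has degree at least $D$ in fewer than $M$ positions. Given $Y$, its expectation factors over positions, and the factors at all other positions do not depend on $Y$. Its expectation is therefore the same under both laws.

*Gap.* Call a position *faulty* if one of its variables drawn from some $\pi_t$ differs from $t$. The number $F$ of faulty positions has mean at most $2n\ell\varepsilon=g/8$.

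A packing of $X$ can be assigned to disjoint sets of positions. Discarding the edges that use a faulty position shows that $\mathrm{pack}(X')\ge\mathrm{pack}(X)-F$.

Let $S$ be an optimal cover for $X$. Let $S'$ contain $(i,*)$ whenever $Y_i\in S$ or $i$ is faulty. Suppose $X'$ is positive on a new edge $\bigcup_{u\in e}B(i_u,u)$ with no faulty position. Then $Y_{i_u}=u$ for all $u\in e$, so $X$ is positive on $e$ and $S$ meets $e$. Thus $S'$ is a cover, and $\mathrm{cov}(X')\le\mathrm{cov}(X)+F$. ∎

**Lemma 13.** *For every $\alpha\in(0,1)$ and all $n\ge n_0(\alpha)$, there is a pair of size $n$ with order and gap at least $n^{1-\alpha}$, and width between $2$ and $n^\alpha$.*

*Proof.* We first describe one round. Start from a pair of size $n\ge2$, order $M\le n$, width $\omega$ and gap $g\ge1$. Put
$$\kappa=(n/g)\log n,\qquad D=\lceil(n/M)^{1/3}\rceil,\qquad M'=MD.$$
Apply Lemma 12 to the squares of the variables from Lemma 11. The squares have equal moments up to degree $D$ and means at most $K/\varepsilon$. They lie in $[0,k]$, where $k=(KD/\varepsilon)^2$. Hence $X'\ge0$ and $\|X'\|_1\le A:=3n\ell k$. Set
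$$s=\big\lceil12Kn\ell/\varepsilon+k(M'+3)\log_2(2A)\big\rceil.$$
Given $Y$, the quantity $\|X'\|_1-n$ is a sum of independent variables in $[0,k]$ with total mean at most $s/6$. The Chernoff bound gives
$$\mathbb P(\|X'\|_1>n+s)\le2^{-s/k}\le(2A)^{-M'-3}.$$

We now remove these large vectors while keeping the moments equal. For a polynomial $p$ of degree less than $M'$, Newton's formula in multi-index notation is
$$p(X')=\sum_{|a|<M'}\binom{X'}a\sum_{b\le a}(-1)^{|a-b|}\binom ab\,p(b).$$
Thus a point mass at $X'$ can be replaced by a signed measure on vectors $b\le X'$ with $|b|<M'\le s$. By Vandermonde's identity, this measure has norm at most $\sum_{j<M'}\binom{\|X'\|_1}j2^j\le(2A)^{M'}$.

Make this replacement for every vector with $\|X'\|_1>n+s$. It introduces signed measures $\tau_0,\tau_1$ of norm at most $(2A)^{-3}$ into the two laws. Add the negative parts of both $\tau_0$ and $\tau_1$ to each law, and normalize. The results are probability measures that agree on polynomials of degree less than $M'$. Each is within $6(2A)^{-3}$ of the original in total variation norm. Since packing and covering values are at most $A$, the gap falls by at most $12A(2A)^{-3}\le g/4$.

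We have $1/\varepsilon=O(\kappa)$ and $MD^3\le8n$, so $n+s=O(n\kappa^3)$. One round therefore produces
$$\text{size }O(n\kappa^3),\qquad\text{order }M'\ge n^{1/3}M^{2/3},\qquad\text{width }O(\omega\log n),\qquad\text{gap }g/2,$$
and the new order does not exceed the new size.

Now start with one edge on two vertices, $X=(g_0,g_0)$ under $\mathbb P_1$ and $X=0$ under $\mathbb P_0$. This pair has size $2g_0$, order one and gap $g_0$. After a fixed number $J$ of rounds, the size is $g_0(\log g_0)^{O_J(1)}$ and the width is $(\log g_0)^{O_J(1)}$. The gap is $2^{-J}g_0$, and the order is at least $g_0^{1-(2/3)^J}$. For a large target size $n$, choose $(2/3)^J\le\alpha/2$ and $g_0=\lceil n^{1-\alpha/2}\rceil$. ∎

#### A.3.4 From Packing and Covering to Linear Probing

**Lemma 14.** *Take a pair on $n$ vertices with width $\omega\ge3$, order $m+2$ and gap $g>0$. Suppose $\|X\|_\infty\le k$ and $\mathbb E_0\|X\|_1=\mathbb E_1\|X\|_1=\Lambda$. Let $\beta\ge1$, $0<a\le\beta/\sqrt n$ and $b\ge(\omega+1)\log n$. Then there are two view models with the same block law, at most $e^{a+2b}(2k+1)^n$ classes each, and*
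$$L_1-L_0\ge\frac{ag-4b\Lambda}{2nk}-5\beta e^{-b/2}.$$

*Proof.* Put $Q=\lceil e^{a+b}\rceil\le e^{a+2b}$ and $\gamma=1/(2nk)$. Let $\mathbf e_{z,u}$, for $z\in[Q]$ and $u\in U$, be orthonormal. A *type* $\tau$ is a signed vertex $(u,\pm)$ or an edge $e$. There are at most $n^{\omega+1}\le e^b$ types. Define the vectors
$$v_{z,(u,\pm)}=\pm R\,\mathbf e_{z,u},\qquad v_{z,e}=\frac R{\omega-1}\sum_{u\in e}\mathbf e_{z,u}.$$
They lie in $\mathcal B$ because $\omega\ge3$. For uniform $z$ and any type $\tau$, orthogonality gives
$$\|\mathbb E_zv_{z,\tau}\|\le R/\sqrt Q\le Re^{-b/2}.\tag{4}$$
Fix a maximum packing of each $X$, with multiplicities $N_e(X)$. Let $h(e)=\mathbb E_1N_e(X)/\mathbb E_1\mathrm{pack}(X)$, a probability distribution on edges.

In model $j\in\{0,1\}$, a class is $c=(z,X)$, with $z$ uniform and $X\sim\mathbb P_j$ independent. A view from this class is generated by one of two rules, each with probability $1/2$:

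1. Choose $u$ uniformly and a sign with mean $X_u/k$, and output $v_{z,(u,\pm)}$.
2. Choose a fresh uniform $z'$ and $e\sim h$, and output $v_{z',e}$.

The view distribution is affine in $X$, so the two block laws agree. The class mean is
$$\mu_c=\gamma R\sum_uX_u\mathbf e_{z,u}+\bar v,$$
where $\bar v$ does not depend on $c$ and $\|\bar v\|\le Re^{-b/2}$ by (4).

*A good probe in model 0.* For $c=(z,X)$, take an optimal cover $S$ and set
$$w_c=\frac aR\sum_{u\notin S}\mathrm{sign}(X_u)\,\mathbf e_{z,u}\in\mathcal B.$$
Every edge has a vertex whose coefficient is not positive. Hence $w_c^\top v_{z,\tau}\le a$ for all $\tau$, while $w_c^\top v_{z',\tau}=0$ for $z'\ne z$. Every normalizer is therefore at most $1+e^a/Q$, and
$$L_0\le-a\gamma\big(\Lambda-\mathbb E_0\mathrm{cov}(X)\big)+e^{-b}+\beta e^{-b/2}.\tag{5}$$

*No equally good probe in model 1.* Define the nonnegative weights
$$q_X(e)=\gamma(\omega-1)N_e(X),\qquad q_X(u,-)=\gamma\max\{-X_u,0\},$$
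$$q_X(u,+)=\gamma\Big(\max\{X_u,0\}-\sum_{e\ni u}N_e(X)\Big).$$
They satisfy
$$\mu_c-\bar v=\sum_\tau q_X(\tau)v_{z,\tau},\qquad\sum_\tau q_X(\tau)=\gamma\big(\|X\|_1-\mathrm{pack}(X)\big)\le1.$$

Let $P(\tau)$ be the marginal probability of type $\tau$. We claim that $\mathbb E_1q_X(\tau)\le P(\tau)$. For signed vertices, this follows from $\gamma\max\{\pm X_u,0\}\le(1\pm X_u/k)/(4n)$. For edges, $P(e)=h(e)/2$, and the claim follows from $\omega\,\mathrm{pack}(X)\le nk$.

Take any probe $(w_c)$, and put $\bar w=\mathbb E_cw_c$ and $\Phi_{z,\tau}=\log\mathbb E_{c'}\exp(w_{c'}^\top v_{z,\tau})$. Since $z$ and $X$ are independent, its loss equals
$$\sum_\tau\big(P(\tau)-\mathbb E_1q_X(\tau)\big)\mathbb E_z\Phi_{z,\tau}\;-\;\mathbb E_{c=(z,X)}\sum_\tau q_X(\tau)\big(w_c^\top v_{z,\tau}-\Phi_{z,\tau}\big)\;-\;\bar w^\top\bar v.$$
Jensen's inequality gives $\Phi_{z,\tau}\ge\bar w^\top v_{z,\tau}$. By (4), the first and last terms are each at least $-\beta e^{-b/2}$.

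For the middle term, let $Z_c=\max_\tau(w_c^\top v_{z,\tau}-\Phi_{z,\tau})$. By the definition of $\Phi$,
$$\mathbb E_ce^{Z_c}\le\sum_{z',\tau}\mathbb E_c\exp\big(w_c^\top v_{z',\tau}-\Phi_{z',\tau}\big)\le Qe^b\le e^{a+3b}.$$
Using $Z_c\le t+e^{Z_c-t}$ with $t=a+4b$, we conclude that
$$L_1\ge-(a+4b)\gamma\big(\Lambda-\mathbb E_1\mathrm{pack}(X)\big)-e^{-b}-2\beta e^{-b/2}.\tag{6}$$
Subtracting (5) from (6) proves the lemma. ∎

#### A.3.5 Choice of Parameters

All estimates below hold for $\beta\ge\beta_0(\eta)$. Put
$$\vartheta=\eta/4,\qquad\alpha=\vartheta/100,\qquad n_*=\min\{m,\log C,\beta^2\},\qquad n=\max\{n_0(\alpha),\lfloor n_*\beta^{-\vartheta}\rfloor\}.$$
Since $n\le\beta^2$, Lemma 13 gives a pair of size $n$ and width at most $\beta^{2\alpha}$, whose order $M$ and gap are at least $n\beta^{-2\alpha}$. Apply Lemma 12 once more, with $D=\lceil(m+2)/M\rceil$ and the distributions of Lemma 11, this time without squaring. Here $1/\varepsilon\le\beta^{3\alpha}$ and $D\le\beta^{3\alpha}m/n$.

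The new pair has order $m+2$ and width at least four. By the last part of Lemma 12, both laws have the same value $\Lambda=\mathbb E\|X\|_1$. Its number of vertices $n'$, gap $g'$ and coordinate bound $k$ satisfy
$$n'\le n\beta^\alpha,\qquad g'\ge n\beta^{-3\alpha},\qquad k\le\beta^{7\alpha}m/n,\qquad\Lambda\le n'\sqrt{K/\varepsilon}\le n\beta^{3\alpha}.$$

Apply Lemma 14 with
$$a=\min\{\beta/\sqrt{n'},\ (\log C)/8\},\qquad b=\beta^{3\alpha}.$$
The condition on $b$ holds because the width is $O(\beta^{2\alpha}\log\beta)$. Each of $a$, $2b$ and $n'\log(2k+1)$ is at most $(\log C)/8$, so each model has at most $\sqrt C$ classes. Also $a\ge\beta^{\vartheta/3}$, so $4b\Lambda\le ag'/2$. Therefore
$$L_1-L_0\ge\beta^{-12\alpha}\frac{an}m-5\beta e^{-b/2}.$$
The last term decays faster than any power of $\beta$. Since $m\le\beta^{1/\eta}$ and $n\ge n_*\beta^{-\vartheta}/2$, we get
$$L_1-L_0\ge\beta^{-3\vartheta}\min\Big\{\frac{\beta\sqrt{n_*}}m,\ \frac{n_*\log C}m\Big\}.$$
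If $n_*=m$, the second entry equals $\log C$. Otherwise $n_*\ge\beta^{2/3}$, so $\sqrt{n_*}\log C\ge\beta$ and the first entry is the smaller one. In both cases, Lemma 10 gives Theorem 7. ∎

### A.4 Proofs of Theorem 8 and Corollary 9

The price is at most $\log C$ because $L_{\rm sup}\in[-\log C,0]$. For the rest of the upper bound, use Theorem 4 when $m\le\log C$ and Theorem 6 otherwise. In the second case, $\log(Cm)\le2\log C$ and $\log m=O_\eta(\log\beta)$.

The price is nondecreasing in $\delta$. It is therefore at least the average of the bounds in Proposition 5 and in Theorem 7 applied with $\eta/2$. Under the hypothesis $\min\{m,\log C\}\le\beta^2$, this proves the lower bound of Theorem 8.

For Corollary 9, put $m_*=\beta\min\{\sqrt{\log C},\beta\}$ and fix a small $\eta>0$. If $m\le\beta^{-4\eta}m_*$, Theorem 7 gives a price of at least $\beta^\eta$. If $m=\lceil\beta^\eta m_*\rceil$, the price tends to zero, by Theorem 4 when $\log C\ge\beta^2$ and by Theorem 6 otherwise. ∎
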